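\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\hTh}{\widehat{\Theta}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\hD}{\hat{\Delta}}
\newcommand{\Rad}{\mathcal{R}_{\mathrm{ad}}}
\newcommand{\Rob}{\mathcal{R}_{\mathrm{ob}}}
\newcommand{\hmax}{h_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{\bf Regularized Multi-task Learning under Contamination:\\ Exact Limits and Optimal Convex Penalties}
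\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regularization is the standard way to share information between related tasks. When a fraction $\epsilon$ of $K$ tasks is contaminated, the penalties analyzed so far incur an error of order $\epsilon\sqrt{d/n}$, where $d$ is the dimension and $n$ is the sample size per task. The minimax cost of contamination is only $\epsilon/\sqrt n$. Tian, Li and Avella Medina asked whether this gap is intrinsic to regularization. We answer their question by determining, up to constants, the smallest worst-task error that \emph{any} penalty can attain in the Gaussian mean model. The answer depends on whether the contaminated tasks can see the clean data. If they can, every penalty, convex or not, pays $\epsilon\sqrt{d/n}$. If they cannot, the optimal cost is $\epsilon\sqrt{\log K/n}$, and an explicit convex penalty attains it. This penalty applies to general convex empirical risk minimization, gives a bound for every clean task, and requires no knowledge of the contamination level or the heterogeneity. We also construct a penalty computable by semidefinite programming whose cost is $\min\{\sqrt\epsilon,\epsilon d^{1/4}\}/\sqrt n$ up to logarithmic factors, with further gains when $K$ is large. Low-degree lower bounds indicate that neither exponent can be improved in general by a convex penalty computable in polynomial time.
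\end{abstract}

\section{Introduction}

Many multi-task methods follow one recipe: add up the empirical losses of the tasks, add a penalty that favors similar parameters, and minimize \cite{EP04,DW23}. The recipe returns a personalized model for each task and works with almost any loss. With a suitable penalty, it also adapts to the unknown degree of similarity and is never much worse than learning each task alone.

Its weak point is contamination. In high dimension, a few corrupted tasks bias the known regularized estimators far more than is statistically necessary. This paper determines when a better penalty can remove that bias, and constructs such a penalty when it can.

\subsection{Problem setup}

There are $K$ independent tasks. Task $k$ has $n$ i.i.d.\ observations $z_i^{(k)}$ and a target $\theta_k^*\in\R^d$ that minimizes $\E\,\ell(z^{(k)}_1,\theta)$. The tasks in an unknown set $S\subseteq[K]$ with $|S^c|\le\epsilon K$ are clean. The data of the other tasks are replaced by arbitrary values. We assume throughout that $K\ge4$, $\epsilon\le1/4$, and $\epsilon K$ is an integer.

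The contamination is \emph{adaptive} if the replacements may depend on the realized clean data. This is the model of \cite{TLA26}. It is \emph{oblivious} if they are independent of the data of the tasks in $S$. An oblivious adversary may still know the true parameters and the estimator, coordinate its tasks, and use values of any size. This model contains the outlier-task model of \cite{DW23}, in which all datasets are independent and some tasks have arbitrary parameters.

Let $f_k$ be the average loss on the observed data of task $k$. A \emph{regularized estimator} is a measurable selection
\begin{equation}\label{eq:reg}
\hTh=(\hth_1,\dots,\hth_K)\in\argmin_{\Theta\in\R^{d\times K}}\Big\{\sum_{k=1}^Kf_k(\theta_k)+P(\Theta)\Big\},
\end{equation}
where $P:\R^{d\times K}\to\R\cup\{+\infty\}$ is any function that is finite somewhere and does not depend on the data. Penalties with auxiliary variables, such as a center, clusters, low-rank factors or a decomposition, take this form once those variables are minimized out.

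In the \emph{Gaussian mean model}, $z_i^{(k)}\sim N(\theta_k^*,I_d)$ and $\ell(z,\theta)=\|z-\theta\|^2/2$. There we define
\[
\Rad(\hTh;\hmax)=\sup\ \E\max_{k\in S}\|\hth_k-\theta_k^*\|.
\]
The supremum is over all parameters that lie in a common ball of radius $\hmax$, all sets $S$, and all adaptive contaminations. The risk $\Rob$ is defined in the same way with oblivious contamination.

\subsection{A motivating question}

Duan and Wang \cite{DW23} introduced the penalty $\min_\mu\lambda\sum_k\|\theta_k-\mu\|$, known as ARMUL. Up to logarithmic factors, its error is at most
\[
\sqrt{\frac d{nK}}+\min\Big\{\hmax,\sqrt{\frac dn}\Big\}+\epsilon\sqrt{\frac dn}.
\]
The minimax lower bound has $\epsilon/\sqrt n$ in place of the last term; see \cite[Section 1.2]{TLA26}. Tian, Li and Avella Medina \cite{TLA26} asked whether the extra $\sqrt d$ is due to the choice of penalty or to regularization itself. They proved that it persists for sums of radial penalties around a center, for entrywise monotone matrix penalties, and for decompositions built from the latter. They took this as evidence for the second explanation and turned to filtering.

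Their results leave open both a lower bound for all penalties and the existence of a better penalty outside those families. We prove the first for adaptive contamination and the second for oblivious contamination.

\subsection{Our contributions}

Our main result, Corollary \ref{cor:exact}, states that when $\log K\le d$,
\begin{align}
\inf_{\hTh\text{ regularized}}\Rad(\hTh;\hmax)&\asymp\sqrt{\frac d{nK}}+\min\Big\{\hmax,\sqrt{\frac dn}\Big\}+\epsilon\sqrt{\frac dn},\label{eq:ad}\\
\inf_{\hTh\text{ regularized}}\Rob(\hTh;\hmax)&\asymp\sqrt{\frac d{nK}}+\min\Big\{\hmax,\sqrt{\frac dn}\Big\}+\epsilon\sqrt{\frac{\log K}n}.\label{eq:ob}
\end{align}
Convex penalties attain both rates. The paper has three parts.

\begin{enumerate}[(i)]
\item \textbf{Negative results for every penalty.} Theorem \ref{thm:lower} gives the contamination terms of the lower bounds in \eqref{eq:ad} and \eqref{eq:ob}. It assumes no convexity, symmetry, separability or smoothness of $P$.

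\item \textbf{A convex penalty without the dimension gap.} We introduce \emph{extendable} families of convex sets and use their support functions as penalties. Theorem \ref{thm:general} bounds the error of every clean task for general convex losses. Theorem \ref{thm:exp} gives an explicit family with contamination cost $\epsilon\sqrt{\log K/n}$.

\item \textbf{The price of polynomial time.} Theorem \ref{thm:sdp} gives semidefinite penalties with cost $\tilde O(\epsilon d^{1/4}/\sqrt n)$. For $t=1$ or $t$ even, the cost is also $\tilde O(\epsilon^{1-1/(2t)}/\sqrt n)$ once $K\ge d^t$. By Theorem \ref{thm:hard}, a convex penalty with better exponents would solve a testing problem that is hard for low-degree polynomials.
\end{enumerate}

\subsection{Related works}

\paragraph{Regularized multi-task learning.} The closest works are \cite{TLA26} and \cite{DW23}. The term $\epsilon\sqrt{d/n}$ also appears in the recent matrix-weighted version of ARMUL \cite{Kim26}. An adversary who copies a clean task was used in \cite{TLA26} against score-based outlier detection. We combine that attack with the monotonicity of proximal maps.

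\paragraph{Convex programs in robust estimation.} Convex M-estimators of a Gaussian mean, whose objectives are sums over the observations, have bias of order $\epsilon\sqrt d$ \cite{PBR19,Mat22}. Our penalties are not sums over tasks. Depth and filtering give dimension-free bias \cite{CGR18,DK23}, and \cite{CSV17} alternates a trace-regularized program with the removal of outliers. Sum-of-squares relaxations attain the rates $\epsilon^{1-1/(2t)}$ for mean estimation \cite{HL18,KSS18}, and we borrow their use of pseudo-moments. The data enter the constraints of those programs, so they are not of the form \eqref{eq:reg}. The modulus in Definition \ref{def:ext} is a form of the resilience of \cite{SCV18}.

\paragraph{Adversaries and computation.} Adaptive and oblivious contamination were separated for mean \emph{testing} in \cite{CHL23}. For Gaussian mean \emph{estimation} their minimax rates agree, so the separation found here comes from the form of the estimator. The complexity of certifying resilience is studied in \cite{HL19,DHPT24}. Our hard instance follows the moment-matching construction of \cite{DKS17} and the low-degree calculation of \cite{MW21}. The new step is that every robust convex penalty yields such a certificate.

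\subsection{Notation and organization}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{S_q}$ for the Schatten norm. Matrices in $\R^{d\times I}$ have columns indexed by $I\subseteq[K]$. A random vector $\xi$ is \emph{sub-Gaussian} if $\E e^{\ip v\xi}\le e^{\|v\|^2/2}$ for all $v$. The constants $c,C$ may change from line to line, and $\tilde O$ hides logarithmic factors.

Section \ref{sec:neg} contains the negative results, Section \ref{sec:pos} the new penalties, and Section \ref{sec:disc} a discussion. The proofs are in the appendices.

\section{Negative results on arbitrary regularization}\label{sec:neg}

This section concerns the Gaussian mean model. If $X\in\R^{d\times K}$ collects the observed task means, then \eqref{eq:reg} minimizes $\frac12\|X-\Theta\|_F^2+P(\Theta)$. We write $\hTh(X)$ for the selected minimizer.

\subsection{Lower bounds for every penalty}

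\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ such that, for all $n,d\ge1$, every regularized estimator satisfies
\[
\Rad(\hTh;0)\ge c\,\epsilon\sqrt{\frac{d+\log K}n},\qquad \Rob(\hTh;0)\ge c\,\epsilon\sqrt{\frac{\log K}n}.
\]
\end{theorem}

The idea is easiest to see when $P$ is invariant under a common shift of its columns, so that $\sum_k\hth_k=\sum_kx_k$. Let the contaminated tasks copy one clean task. The estimator cannot tell which copy is the original, so it must move every copy by about $\sqrt{d/n}$ toward the truth. Since the sum is preserved, the average estimate is displaced by $\epsilon\sqrt{d/n}$. The proof replaces shift invariance by a monotonicity inequality that holds for every $P$.

\subsection{Lower bounds for efficient convex penalties}

For convex penalties, a risk bound has a deterministic consequence at every input.

\begin{proposition}\label{prop:cert}
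Let $P$ be closed and convex. For every $X\in\R^{d\times K}$ and every $B\subseteq[K]$ with $|B|\le\epsilon K$,
\[
\Big\|\sum_{j\in B}\big(x_j-\hth_j(X)\big)\Big\|\le8K\,\Rob(\hTh;0).
\]
\end{proposition}

Thus, when all fitted values are small, the estimator certifies that no small subset of the data has a large sum. To use this, consider the following problem of non-Gaussian component analysis, for a univariate density $A$. Under $H_0$, the vectors $x_1,\dots,x_K$ are i.i.d.\ $N(0,I_d)$. Under $H_1$, a unit vector $v$ is drawn uniformly. Given $v$, the vectors are i.i.d., with density $A$ along $v$ and an independent standard Gaussian component on $v^\perp$.

\begin{theorem}\label{thm:hard}
Fix an integer $t\ge1$ and $\beta>0$, and let $c_t>0$ be a sufficiently small constant. Let $d\to\infty$ with $K\epsilon^2\ge1$ and
\[
s:=\min\big\{c_t\,\epsilon^{-1/(2t)},\ d^{1/4-\beta}(K\epsilon^2)^{-1/(4t+4)}\big\}\to\infty.
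\]
There is a density $A$ with the following properties.
\begin{enumerate}[(i)]
\item Uniformly over polynomials $q$ of degree at most $d^\beta$, $|\E_{H_1}q-\E_{H_0}q|\le o(1)\sqrt{\mathrm{Var}_{H_0}q}$.
\item If a closed convex penalty has $\Rob(\hTh;0)\le\epsilon s/(32\sqrt n)$, then one evaluation of $\hTh$ yields a test of $H_0$ against $H_1$ whose two error probabilities tend to zero.
\end{enumerate}
\end{theorem}

Part (i) is the usual low-degree evidence that no polynomial-time test exists. If none does, then convex penalties computable in polynomial time have risk at least of order $\epsilon s/\sqrt n$.

\section{Robust multi-task learning through extendable sets}\label{sec:pos}

We now consider general losses, under the following conditions.

\begin{assumption}[Convex loss]\label{as:convex}
For every $z$, the function $\ell(z,\cdot)$ is nonnegative, convex and differentiable on $\R^d$.
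\end{assumption}

\begin{assumption}[Gradient noise]\label{as:noise}
For every $k\in S$, the vector $\nabla\ell(z_1^{(k)},\theta_k^*)$ is sub-Gaussian.
\end{assumption}

\begin{assumption}[Local curvature]\label{as:curv}
There are $L\ge1$ and $R_0\in(0,\infty]$ such that, with probability at least $1-\delta_0$, every $f_k$ with $k\in S$ is $L^{-1}$-strongly convex and $L$-smooth on the ball $B(\theta_k^*;R_0)$.
\end{assumption}

The noise distributions may be unknown and may differ across tasks. A known sub-Gaussian constant other than one is handled by rescaling the loss. Assumption \ref{as:curv} concerns the empirical losses, as in the analysis of \cite{DW23}, whereas \cite{TLA26} assumes curvature of the population risks. For sub-Gaussian mean estimation it holds with $L=1$, $R_0=\infty$ and $\delta_0=0$.

Fix $\delta\in(0,1)$ and set
\[
\zeta=\log(16K^2/\delta),\qquad D=3(d+\zeta).
\]

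\subsection{Extendable families and their penalties}

A norm is the support function of a convex set. At a solution of the regularized problem, the negative task gradients form a matrix in that set. Robustness requires that no few columns of this matrix have a large sum. Sharing information requires that the set contain the gradient noise of the clean tasks.

The difficulty is that the contaminated tasks can push their own columns to the boundary, and the clean noise must fit even then. A product of balls always leaves room for it, but lets the contaminated columns align. A shared constraint prevents alignment, but the contaminated tasks may exhaust it. The next definition asks for room only for \emph{independent} noise.

\begin{definition}\label{def:ext}
A family $\cC=(\cC_I)_{I\subseteq[K]}$ of nonempty, compact, convex, origin-symmetric sets $\cC_I\subseteq\R^{d\times I}$ is \emph{extendable} if the following conditions hold.
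\begin{enumerate}[(i)]
\item Every column of every $U\in\cC_I$ has norm at most $\sqrt D$.
\item If $I\subseteq J$ and $U\in\cC_J$, then the submatrix $U_I$ belongs to $\cC_I$.
\item For every $k\notin I$, every fixed $U\in\cC_I$ and every sub-Gaussian $\xi$,
\[
\PP\big((U,\xi)\notin\cC_{I\cup\{k\}}\big)\le2Ke^{-\zeta}=\frac{\delta}{8K}.
\]
\end{enumerate}
A \emph{modulus} of $\cC$ is a nondecreasing concave function $\omega$ on $[0,K]$, with $\omega(0)=0$, such that $\|\sum_{k\in I}u_k\|\le\omega(|I|)$ for all $I$ and all $U\in\cC_I$.
\end{definition}

By (i), $\min\{\omega(m),m\sqrt D\}$ is again a modulus. We always make this replacement. Let
\[
\Omega_I(\Delta)=\max_{U\in\cC_I}\ip U\Delta,\qquad\tau=\frac{8\omega(K)}K+\sqrt{\frac DK}+\sqrt{2\zeta}.
\]
Our estimator solves the convex program
\begin{equation}\label{eq:est}
(\hTh,\hat\mu)\in\argmin_{\Theta,\mu}\Big\{\sum_{k=1}^Kf_k(\theta_k)+\frac1{\sqrt n}\,\Omega_{[K]}(\Theta-\mu\mathbf 1^\top)+\frac\tau{\sqrt n}\sum_{k=1}^K\|\theta_k-\mu\|\Big\}.
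\end{equation}

\begin{theorem}\label{thm:general}
Suppose that Assumptions \ref{as:convex}--\ref{as:curv} hold and that the contamination is oblivious. Let $\cC$ be extendable with modulus $\omega$. Fix $\theta^*\in\R^d$ such that $h_k:=\|\theta_k^*-\theta^*\|\le R_0$ for all $k\in S$, and put
\[
h^2=\frac1K\sum_{k\in S}h_k^2,\qquad r=\frac1{\sqrt n}\Big(\sqrt{\frac DK}+\epsilon\sqrt\zeta+\frac{\omega(\epsilon K)}K\Big).
\]
There is a constant $C$, depending only on $L$, such that the following holds when $nR_0^2\ge CD$. With probability at least $1-\delta-\delta_0$, program \eqref{eq:est} has a solution, and every solution satisfies
\[
\|\hat\mu-\theta^*\|\le C(r+h),\qquad\|\hth_k-\theta_k^*\|\le C\min\Big\{r+h+h_k,\sqrt{\frac Dn}\Big\}\quad\text{for all }k\in S.
\]
\end{theorem}

The proof is a leave-one-out argument, in the general spirit of \cite{EBB13}. The dual solution of the problem without task $k$ is independent of that task. By (iii), it can be extended by the noise of task $k$.

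\subsection{An optimal convex penalty}

For $T\subseteq I$ and $U\in\R^{d\times I}$, define
\begin{equation}\label{eq:phi}
\phi_T(U)=e^{-|T|\zeta}\Big(1+\frac{|T|\zeta}d\Big)^{-d/2}\exp\bigg(\frac{\zeta\,\|\sum_{k\in T}u_k\|^2}{2(d+|T|\zeta)}\bigg).
\end{equation}
Apart from the weight $e^{-|T|\zeta}$, this is the Gaussian mixture likelihood ratio of Robbins \cite{Rob70} for the hypothesis that the columns in $T$ share a nonzero mean. Let
\[
\cC_I^{\exp}=\Big\{U\in\R^{d\times I}:\ \sum_{\emptyset\ne T\subseteq J}\phi_T(U)\le\frac{|J|}K\ \text{ for every }J\subseteq I\Big\}.
\]
Each task brings its own allowance $1/K$. Since the constraint is imposed on every subset $J$, the contaminated tasks cannot spend the allowance of a clean task.

\begin{theorem}\label{thm:exp}
The family $\cC^{\exp}$ is extendable, with modulus $\omega(m)=\sqrt{3md}+m\sqrt{3\zeta}$. Hence Theorem \ref{thm:general} holds with
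\[
r\lesssim\sqrt{\frac{d+\log(K/\delta)}{nK}}+\epsilon\sqrt{\frac{\log(K/\delta)}n}.
\]
\end{theorem}

\begin{corollary}\label{cor:exact}
In the Gaussian mean model with $\log K\le d$, the rates \eqref{eq:ad} and \eqref{eq:ob} hold for all $\hmax\ge0$, with universal constants. Each is attained by a convex penalty that depends only on $(n,K,d)$.
\end{corollary}

\begin{remark}
The worst-task error in Theorem \ref{thm:exp} matches the minimax lower bound over \emph{all} estimators up to logarithmic factors. For sub-Gaussian mean estimation this holds for every $n\ge1$, and no covariance is estimated. The filtering method of \cite{TLA26} is proved optimal only when $n\gtrsim\min\{d,\epsilon^2K\}$, but it runs in polynomial time and tolerates adaptive contamination.
\end{remark}

\subsection{Semidefinite penalties}

The set $\cC^{\exp}_{[K]}$ has exponentially many constraints. The next theorem gives families with short descriptions.

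\begin{theorem}\label{thm:sdp}
Let $t=1$ or let $t$ be a fixed positive even integer. There is an extendable family whose sets are projections of bounded sets defined by linear matrix inequalities of size $\mathrm{poly}(K,d^t)$. For this family, Theorem \ref{thm:general} holds with
\[
r\le\frac{C_t}{\sqrt n}\bigg(\sqrt{\frac DK}+\min\Big\{\epsilon(D\zeta)^{1/4},\ \epsilon^{1-\frac1{2t}}\Big(1+\frac{d^t}K\Big)^{\frac1{2t}}\sqrt\zeta\,\log^2(4d)\Big\}\bigg).
\]
In particular, $t=1$ gives $r=\tilde O\big(\sqrt{d/(nK)}+\min\{\epsilon d^{1/4},\sqrt\epsilon\}/\sqrt n\big)$ for all $K$ and $d$.
\end{theorem}

These penalties are evaluated by semidefinite programming. In the mean model the whole estimator is one such program. Indeed, by Moreau's decomposition \cite{Mor65}, $\sqrt n(X-\hTh)$ is the projection of $\sqrt nX$ onto
\[
\Big\{U+\tau E:\ U\in\cC_{[K]},\ \max_k\|e_k\|\le1,\ \sum_k(u_k+\tau e_k)=0\Big\}.
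\]

The main ingredient is an extendable substitute for an operator-norm ball. When a column is added, its inner products with the old columns are stored as a new row of a second matrix. The second matrix is controlled in the same way by a third, and so on. After about $\log\log d$ levels, a bound on row norms suffices.

\begin{remark}
Theorem \ref{thm:hard} matches each term of the minimum in a suitable regime. If $\epsilon\asymp d^{-1/5}$, $K\asymp d^t/\epsilon^2$ and $\beta$ is small, then $\epsilon s\asymp\epsilon^{1-1/(2t)}$. If $\epsilon\asymp d^{-t}$ and $K\asymp d/\epsilon^2$, then $\epsilon s\asymp\epsilon d^{1/4-\beta-1/(4t+4)}$, and this exponent can be made arbitrarily close to $1/4$. In both regimes, filtering estimates the common Gaussian mean with error $\tilde O(\epsilon/\sqrt n)$ in polynomial time \cite{DK23}. The computational gap therefore comes from convex regularization and not from the estimation problem.
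\end{remark}

\section{Discussion}\label{sec:disc}

Consider bounds whose contamination term is $\epsilon d^\alpha/\sqrt n$, up to logarithmic factors. Under adaptive contamination the best exponent over all penalties is $\alpha=1/2$, so ARMUL cannot be improved by changing its penalty. Under oblivious contamination it is $\alpha=0$, and a convex penalty attains it. For convex penalties computable in polynomial time, $\alpha=1/4$ is attainable under oblivious contamination. It is optimal if the testing problem of Theorem \ref{thm:hard} is hard. Only this last claim is conditional.

Several questions remain. Our lower bounds do not cover penalties selected from the data. Our bound for the center contains $h$, where filtering achieves $\sqrt\epsilon\,h$ \cite{TLA26}, so the sharp statements here concern the worst clean task. We do not know whether an efficient nonconvex penalty can attain \eqref{eq:ob}. Finally, the semidefinite programs are large, and we have not tested them numerically.

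\appendix

\section{Technical details of Section \ref{sec:neg}}

By rescaling the data and the penalty, we may take $n=1$. Put $m=\epsilon K$, and let $Z=(z_1,\dots,z_K)$ have i.i.d.\ $N(0,I_d)$ columns.

\subsection{Proof of Theorem \ref{thm:lower}}

We may assume $m\ge1$. Compare the objective at $X$ evaluated at $\hTh(X)$ and at $\hTh(X')$, and do the same at $X'$. When the two inequalities are added, the penalty cancels and we obtain
\begin{equation}\label{eq:mono}
\ip{\hTh(X')-\hTh(X)}{X'-X}\ge0.
\end{equation}
For any $b\in\R^d$, put $\eta_k=\hth_k(X')-(\hth_k(X)-b)$. Then \eqref{eq:mono} gives
\begin{equation}\label{eq:mono2}
\Big\langle b,\sum_k(x_k'-x_k)\Big\rangle\le\sum_k\|\eta_k\|\,\|x_k'-x_k\|.
\end{equation}
In both constructions below, $x_k=b+z_k$ with $b$ independent of $Z$, and $X'$ is a contaminated sample with true mean zero.

\paragraph{Oblivious contamination.}
Let $R=\Rob(\hTh;0)$ and $M=\sqrt{8\log K}$. Define $s$ by $\PP(N(0,1)>s)=1/K$, so that $c\sqrt{\log K}\le s\le M$. Let $B$ be a uniformly random $m$-subset of $[K]$. Form $X'$ from $Z$ by replacing the first coordinate $z_{j1}$ of each column $j\in B$ with an independent standard normal variable $y_j$ conditioned to exceed $s$. This contamination is oblivious. Take $b=(a,0,\dots,0)$ with $a=\epsilon s/2$.

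Let $T=\{k:x'_{k1}>s\}$. Given $B$, the density of $X'$ with respect to the standard Gaussian law is $K^m\mathbf 1\{B\subseteq T\}$. Hence, given $X'$, the set $B$ is uniform among the $m$-subsets of $T$. On the event $|T|>m$, the averages of $\|\hth_k(X')\|$ over $B$ and over $T\setminus B$ therefore have the same conditional expectation. The tasks in $T\setminus B$ are clean, so
\[
\E\Big[\mathbf 1\{|T|>m\}\sum_{j\in B}\|\hth_j(X')\|\Big]\le mR.
\]
It follows that $\E[\mathbf 1\{|T|>m\}\sum_{j\in B}\|\eta_j\|]\le2mR$. Also, $\E\sum_{k\notin B}\|\eta_k\|\le2KR$.

Let $\mathcal A$ be the event that $|T|>m$, that $\sum_{j\in B}z_{j1}\le0$, and that $y_j,|z_{j1}|\le M$ for all $j\in B$. Given $B$, the first condition is independent of the others, so
\[
\PP(\mathcal A)\ge(1-e^{-3/4})\big(\tfrac12-K^{-2}-2K^{-3}\big)\ge\tfrac15.
\]
Since $aK=ms/2$, on $\mathcal A$ inequality \eqref{eq:mono2} gives
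\[
\frac{ams}2\le a\sum_{k\notin B}\|\eta_k\|+3M\sum_{j\in B}\|\eta_j\|.
\]
Taking expectations on $\mathcal A$ yields $ams/10\le2aKR+6MmR\le7MmR$. Thus $R\ge c\epsilon\sqrt{\log K}$.

\paragraph{Adaptive contamination.}
Let $R=\Rad(\hTh;0)$. Since $\Rad\ge\Rob$, we may assume $\log K\le d$. Let $J=\{1,\dots,q\}$ with $q=m+1$, and let $w\sim N(0,I_d)$ be independent of $Z$. Set $x_j'=w$ for $j\in J$ and $x_k'=z_k$ otherwise. Take $b=aw$ with $a=q/(2K)$.

Fix any $j\in J$. The law of $X'$ arises when the true mean is zero, the clean set is $J^c\cup\{j\}$, and the contaminated tasks copy task $j$. Hence $\E\|\hth_k(X')\|\le R$ for \emph{every} $k\in[K]$. Conditioning on $w$ gives $\E\|\hth_k(X)-b\|\le R$. So $\E\|\eta_k\|\le2R$ for all $k$.

Let $\mathcal A$ be the event that $\ip w{\sum_{j\in J}z_j}\le0$, that $\|w\|^2\ge d/100$, and that $\|w\|$ and all $\|z_j\|$ are at most $C\sqrt d$. For a large enough $C$, chi-square tail bounds give $\PP(\mathcal A)\ge\frac12-\frac16-\frac1{12}=\frac14$. We have $\sum_k(x_k'-x_k)=qw/2-\sum_{j\in J}z_j$. On $\mathcal A$, inequality \eqref{eq:mono2} therefore gives
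\[
\frac{aqd}{200}\le2C\sqrt d\,\Big(a\sum_{k\notin J}\|\eta_k\|+\sum_{j\in J}\|\eta_j\|\Big).
\]
The right side has expectation at most $6C\sqrt d\,qR$. Since $a\ge\epsilon/2$, we conclude that $R\ge c\epsilon\sqrt d$. \qed

\subsection{Proof of Proposition \ref{prop:cert}}

Let $R=\Rob(\hTh;0)$, which we may assume finite. The map $U(X)=X-\hTh(X)$ is the proximal map of the conjugate of $P$ \cite{Mor65}, so it also satisfies \eqref{eq:mono}.

Fix $X$, a set $G$ with $|G|\ge K-m$, a unit vector $v$, and $b>0$. Let $x_k'=bv+z_k$ for $k\in G$ and $x_j'=x_j$ otherwise. This is an obliviously contaminated sample with mean $bv$. The events
\[
\max_{k\in G}\|\hth_k(X')-bv\|\le4R,\qquad\sum_{k\in G}\ip{z_k}v\le0,\qquad\|Z\|_F^2\le8dK
\]
fail with probabilities at most $1/4$, $1/2$ and $1/8$. Choose a realization in which all three hold. Then the vectors $u_k(X')$, $k\in G$, are bounded uniformly in $b$, and $\sum_{k\in G}\ip{u_k(X')}v\le4KR$. By monotonicity,
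\[
\sum_{k\in G}\ip{u_k(X')-u_k(X)}{bv+z_k-x_k}\ge0.
\]
Divide by $b$ and let $b\to\infty$. This gives $\sum_{k\in G}\ip{u_k(X)}v\le4KR$ for every $v$, so $\|\sum_{k\in G}u_k(X)\|\le4KR$. Apply this bound to $G=[K]$ and $G=B^c$ and subtract. \qed

\subsection{Proof of Theorem \ref{thm:hard}}

\paragraph{The density.}
Since $s\to\infty$, we have $\epsilon\to0$. Let $\varphi$ be the standard normal density, and put
\[
\psi_0(x)=2\epsilon\{\varphi(x-s)+\varphi(x+s)-2\varphi(x)\}.
\]
Its odd moments vanish, and its even moments of order at most $2t$ are bounded by $C_t\epsilon s^{2t}$. There is a unique function $\psi$ that equals a polynomial of degree at most $2t+1$ on $[-1,1]$, vanishes elsewhere, and has the same moments of orders $0,\dots,2t+1$ as $\psi_0$. It depends linearly on those moments, so $\|\psi\|_\infty\le C_t\epsilon s^{2t}\le\varphi(1)/2$ when $c_t$ is small. Hence $A=\varphi+\psi_0-\psi$ is a density, and $A\ge2\epsilon\varphi(\cdot-s)$.

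Let $\mathrm h_j$ be the orthonormal Hermite polynomials, and let $a_j=\int\mathrm h_jA$. Then $a_0=1$ and $a_1=\dots=a_{2t+1}=0$. For $j\ge2t+2$,
\[
|a_j|\le4\epsilon s^j/\sqrt{j!}+\|\psi/\varphi\|_{L^2(\varphi)}\le C_t\epsilon s^j.
\]

\paragraph{Part (i).}
Given $v$, the likelihood ratio is $\prod_k\sum_ja_j\mathrm h_j(\ip v{x_k})$. For standard Gaussian $x$, the function $\mathrm h_j(\ip vx)$ is orthogonal to all polynomials of degree less than $j$, and $\E[\mathrm h_i(\ip vx)\mathrm h_j(\ip{v'}x)]=\mathbf 1\{i=j\}\ip v{v'}^j$. Consider the projection of the likelihood ratio of $H_1$ onto the mean-zero polynomials of degree at most $d^\beta$. Its squared norm is
\[
\sum_{1\le j\le d^\beta}\E\ip v{v'}^j\sum_{\alpha\in\mathbb N_0^K:\,|\alpha|=j}\ \prod_ka_{\alpha_k}^2,
\]
where $v,v'$ are independent and uniform. We have $|\E\ip v{v'}^j|\le(j/d)^{j/2}$. An index $\alpha$ that contributes has $i\le j/(2t+2)$ nonzero entries, and there are at most $K^i\binom{j-1}{i-1}$ such indices for each $i$. Since $K\epsilon^2\ge1$, the display is at most
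\[
\sum_{1\le j\le d^\beta}\Big(C_ts^2(K\epsilon^2)^{1/(2t+2)}\sqrt{j/d}\Big)^j\le\sum_{j\ge1}\big(C_td^{-3\beta/2}\big)^j=o(1).
\]
Part (i) follows from the Cauchy--Schwarz inequality.

\paragraph{Part (ii).}
Under $H_0$, Markov's inequality gives $\PP(\max_k\|\hth_k\|\ge s/4)\le\epsilon/8\to0$.

Under $H_1$, each column is drawn from the component $N(sv,I_d)$ with probability $2\epsilon$. Since $m\ge1/\epsilon\to\infty$, with probability tending to one there are at least $m$ such columns, and the first $m$ of them form a set $B$ with $\sum_{j\in B}\ip{x_j}v\ge m(s-1)$. Proposition \ref{prop:cert} then gives $\max_k\|\hth_k\|\ge s-1-s/4\ge s/2$. We reject when $\max_k\|\hth_k\|>3s/8$. The test is also valid if each $\hth_k$ is computed only to accuracy $s/10$. \qed

\section{Technical details of Section \ref{sec:pos}}

We use three standard facts. In them, $\xi$ is sub-Gaussian in $\R^d$ and $g\sim N(0,I_d)$.
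\begin{enumerate}[(F1)]
\item $\PP(\|\xi\|^2>d+2\sqrt{d\zeta}+2\zeta)\le e^{-\zeta}$ \cite{HKZ12}. In particular, $\PP(\|\xi\|^2>D)\le e^{-\zeta}$.
\item If $q$ is a polynomial of degree at most $t$ and $s\ge2$, then $\|q(g)\|_{L^s}\le(s-1)^{t/2}\|q(g)\|_{L^2}$ \cite[Chapter 5]{Jan97}.
\item Talagrand's comparison inequality \cite[Sections 8.5--8.6]{Ver18}: for every bounded $T\subseteq\R^d$ containing $0$, with probability at least $1-2e^{-\zeta}$,
\[
\sup_{v\in T}\ip v\xi\le C\Big(\E\sup_{v\in T}\ip vg+\sqrt\zeta\,\sup_{v\in T}\|v\|\Big).
\]
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:general}}

Replacing $f_k(\theta)$ by $nf_k(\theta/\sqrt n)$ multiplies all distances by $\sqrt n$ and preserves $L$. We may therefore set $n=1$ in \eqref{eq:est} and in the conclusion, and assume $R_0^2\ge CD$. Condition on the contaminated data. The vectors $\xi_k=-\nabla f_k(\theta_k^*)$, $k\in S$, are then independent and sub-Gaussian. Note that $\tau\le10\sqrt D$.

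For $I\subseteq[K]$, write $\Delta_j=\theta_j-\mu$ and
\[
F_I(\Theta,\mu)=\sum_{j\in I}f_j(\theta_j)+\Omega_I(\Delta)+\tau\sum_{j\in I}\|\Delta_j\|.
\]
Suppose that $\Theta'$ minimizes $F_I(\cdot,\mu')$. All terms are finite and convex, so there are \emph{multipliers} $U'\in\cC_I$ and $e_j'$, with $\|e_j'\|\le1$, such that
\begin{equation}\label{eq:kkt}
\ip{U'}{\Delta'}=\Omega_I(\Delta'),\qquad\Delta_j'=\|\Delta_j'\|e_j',\qquad-\nabla f_j(\theta_j')=w_j':=u_j'+\tau e_j'.
\end{equation}
If $(\Theta',\mu')$ is a joint minimizer, shifting all variables together shows that $\sum_{j\in I}w_j'=0$. Let
\[
V_j(\theta,\theta')=f_j(\theta)-f_j(\theta')-\ip{\nabla f_j(\theta')}{\theta-\theta'}\ge0.
\]

\begin{lemma}[Comparison]\label{lem:comp}
Let $I\subseteq J$ with $A=J\setminus I\subseteq S$. Let $\Theta'$ minimize $F_I(\cdot,\mu')$, and suppose that $(U',(\xi_k)_{k\in A})\in\cC_J$. Then every minimizer $(\hTh,\hat\mu)$ of $F_J$ satisfies
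\begin{multline*}
\sum_{k\in A}\big[V_k(\hth_k,\theta_k^*)+\tau\|\hD_k\|\big]+\sum_{j\in I}\big[V_j(\hth_j,\theta_j')+\tau\big(\|\hD_j\|-\ip{e_j'}{\hD_j}\big)\big]\\
\le\sum_{k\in A}V_k(\mu',\theta_k^*)+\Big\langle\sum_{j\in I}w_j'+\sum_{k\in A}\xi_k,\ \hat\mu-\mu'\Big\rangle.
\end{multline*}
All terms on the left are nonnegative.
\end{lemma}

\begin{proof}
Extend $\Theta'$ by setting $\theta_k=\mu'$ for $k\in A$. Definition \ref{def:ext}(ii) and \eqref{eq:kkt} give
\[
F_J(\hTh,\hat\mu)\le\sum_{j\in I}\big[f_j(\theta_j')+\ip{w_j'}{\theta_j'-\mu'}\big]+\sum_{k\in A}f_k(\mu').
\]
The hypothesis gives a lower bound on $\Omega_J$, and hence
\[
F_J(\hTh,\hat\mu)\ge\sum_{j\in I}\big[f_j(\hth_j)+\ip{w_j'-\tau e_j'}{\hD_j}\big]+\sum_{k\in A}\big[f_k(\hth_k)+\ip{\xi_k}{\hD_k}\big]+\tau\sum_{j\in J}\|\hD_j\|.
\]
Combine the two bounds using the identities
\begin{align*}
f_j(\hth_j)-f_j(\theta_j')+\ip{w_j'}{\hth_j-\theta_j'}&=V_j(\hth_j,\theta_j'),\\
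f_k(\hth_k)-f_k(\mu')+\ip{\xi_k}{\hth_k-\mu'}&=V_k(\hth_k,\theta_k^*)-V_k(\mu',\theta_k^*).\qedhere
\end{align*}
\end{proof}

\paragraph{Step 1: the good event.}
The function $F_{S^c}(\cdot,\theta^*)$ is nonrandom and coercive. Fix a minimizer, with multipliers $U^\circ$ and $w_j^\circ$ as in \eqref{eq:kkt}. For each $k\in S$, select measurably a joint minimizer of $F_{[K]\setminus\{k\}}$ and multipliers $U^{[k]},e_j^{[k]}$. If there is no minimizer, set the multipliers to zero. These objects are independent of $\xi_k$.

We work on the event of Assumption \ref{as:curv}, intersected with the following events.
\begin{enumerate}[(E1)]
\item $\|\xi_k\|^2\le D$ for all $k\in S$, and $\|\sum_{k\in S}\xi_k\|^2\le KD$.
\item $(U^\circ,(\xi_k)_{k\in S})\in\cC_{[K]}$.
\item $(U^{[k]},\xi_k)\in\cC_{[K]}$ for all $k\in S$.
\item $|\ip{\xi_k}{e_j^{[k]}}|\le\tau$ for all $k\in S$ and $j\ne k$.
\end{enumerate}
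Each fails with probability at most $\delta/8$. For (E1), use (F1). For (E2), add the columns one at a time and apply Definition \ref{def:ext}(iii) conditionally on the earlier ones. For (E3), apply it conditionally on the tasks other than $k$. For (E4), use $\tau\ge\sqrt{2\zeta}$ and a union bound.

\paragraph{Step 2: the single-task bound.}
Let $k\in S$. Along any ray from $\theta_k^*$, the directional derivative of $f_k$ at distance $x$ exceeds its initial value by at least $\min\{x,R_0\}/L$. Since $R_0>12L\sqrt D$, (E1) shows that $f_k$ is coercive. Thus $F_J$ has a joint minimizer whenever $J$ meets $S$. At any such minimizer, \eqref{eq:kkt} gives $\|\nabla f_k(\hth_k)-\nabla f_k(\theta_k^*)\|\le12\sqrt D$. Hence
\begin{equation}\label{eq:safe}
\|\hth_k-\theta_k^*\|\le12L\sqrt D<R_0\qquad(k\in J\cap S).
\end{equation}

\paragraph{Step 3: the center and the average error.}
Let $J$ be $[K]$ or $[K]\setminus\{k\}$ for some $k\in S$, and let $(\hTh,\hat\mu)$ minimize $F_J$. Put
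\[
G=J\cap S,\qquad y=\hat\mu-\theta^*,\qquad a^2=\frac1K\sum_{j\in G}\|\hth_j-\theta_j^*\|^2.
\]
Replacing $\hat\mu$ by $\theta^*$ cannot decrease $F_J$, and it changes $\Omega_J$ by at most $\omega(K)\|y\|\le K\tau\|y\|/8$. Therefore
\[
\frac K8\|y\|\ge\sum_{j\in J}\big(\|\hth_j-\hat\mu\|-\|\hth_j-\theta^*\|\big)\ge(|G|-|S^c|)\|y\|-2\sum_{j\in G}\|\hth_j-\theta^*\|.
\]
Since $|G|-|S^c|\ge K/2-1\ge K/4$, we obtain $\|y\|\le16(a+h)$.

Apply Lemma \ref{lem:comp} with $I=S^c$ and $\mu'=\theta^*$. Its hypothesis follows from (E2) and Definition \ref{def:ext}(ii). Concavity gives $\epsilon\,\omega(K)\le\omega(\epsilon K)$, so
\[
\Big\|\sum_{j\in S^c}w_j^\circ+\sum_{j\in G}\xi_j\Big\|\le\omega(\epsilon K)+\epsilon K\tau+\sqrt{KD}+\sqrt D\le CKr.
\]
By \eqref{eq:safe}, the condition $h_j\le R_0$ and Assumption \ref{as:curv}, the lemma yields $a^2/(2L)\le Lh^2/2+Cr(a+h)$. Thus $a\le C(r+h)$, and
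\begin{equation}\label{eq:center}
\|\hat\mu-\theta^*\|\le C(r+h),\qquad\sum_{j\in G}\|\hD_j\|\le CK(r+h).
\end{equation}

\paragraph{Step 4: leaving out one task.}
Fix $k\in S$ and put $\rho=r+h+h_k$. By \eqref{eq:safe}, we may assume $\rho\le\sqrt D$. Let $(\hTh,\hat\mu)$ minimize $F_{[K]}$. Let $(\Theta',\mu')$ and $e_j'$ be the minimizer and multipliers selected for $[K]\setminus\{k\}$. The bounds \eqref{eq:safe} and \eqref{eq:center} apply to both solutions. In particular, $\|\mu'-\theta_k^*\|\le C\rho\le R_0$.

Put $G=S\setminus\{k\}$, $x=\|\hth_k-\theta_k^*\|$, and
\[
\mathcal E=\sum_{j\in G}\Big[\frac1{2L}\|\hth_j-\theta_j'\|^2+\tau\big(\|\hD_j\|-\ip{e_j'}{\hD_j}\big)\Big].
\]
By (E3), Lemma \ref{lem:comp} applies with $A=\{k\}$. Since $\sum_jw_j'=0$, it gives
\begin{equation}\label{eq:loo}
\frac{x^2}{2L}+\tau\|\hD_k\|+\mathcal E\le C\rho^2+\ip{\xi_k}{\hat\mu-\mu'}.
\end{equation}

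It remains to control the movement of the center. For $j\in G$, let $\eta_j=\hD_j-\|\hD_j\|e_j'$. Then
\[
\hat\mu-\mu'=(\hth_j-\theta_j')-\eta_j+\big(\|\Delta_j'\|-\|\hD_j\|\big)e_j',\qquad\|\eta_j\|^2\le2\|\hD_j\|\big(\|\hD_j\|-\ip{e_j'}{\hD_j}\big).
\]
By the Cauchy--Schwarz inequality and \eqref{eq:center},
\[
\sum_{j\in G}\|\hth_j-\theta_j'\|\le\sqrt{2LK\mathcal E},\qquad\sum_{j\in G}\|\eta_j\|\le\sqrt{CK\rho\,\mathcal E/\tau}.
\]
Take the inner product of the expression for $\hat\mu-\mu'$ with $\xi_k$, and average over the $|G|\ge K/2$ indices. Use (E1) for the first two terms, and (E4) with \eqref{eq:center} for the third. This gives
\[
\ip{\xi_k}{\hat\mu-\mu'}\le C\sqrt{\frac DK\Big(1+\frac\rho\tau\Big)\mathcal E}+C\tau\rho\le\mathcal E+C\frac DK\Big(1+\frac\rho\tau\Big)+C\tau\rho\le\mathcal E+C\tau\rho,
\]
where the last step uses $\sqrt{D/K}\le\min\{\tau,\rho\}$. Finally, $\|\hD_k\|\ge x-C\rho$ by \eqref{eq:center}. So \eqref{eq:loo} becomes $x^2/(2L)+\tau x\le C(\rho^2+\tau\rho)$, which forces $x\le C\rho$. \qed

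\subsection{Proof of Theorem \ref{thm:exp}}

Each $\phi_T$ is positive, convex and even. Hence $\cC_I^{\exp}$ is closed, convex and symmetric, and condition (ii) is immediate.

If $U\in\cC_I^{\exp}$ and $T\subseteq I$ has $m\ge1$ elements, then $\phi_T(U)\le1$. Taking logarithms in \eqref{eq:phi} and using $\log(1+x)\le x$ gives
\[
\Big\|\sum_{k\in T}u_k\Big\|^2\le3m(d+m\zeta).
\]
This proves the stated modulus. The case $m=1$ gives condition (i) and compactness.

For (iii), let $v\sim N(0,(\zeta/d)I_d)$. A Gaussian integral shows that
\[
\phi_T(U)=\E_v\prod_{j\in T}\exp\big(\ip v{u_j}-\|v\|^2/2-\zeta\big),\qquad\phi_\emptyset=1.
\]
So $\E\,\phi_{T\cup\{k\}}(U,\xi)\le e^{-\zeta}\phi_T(U)$ for sub-Gaussian $\xi$. Fix $U\in\cC_I^{\exp}$ and put $W=\sum_{T\subseteq I}\phi_{T\cup\{k\}}(U,\xi)$. Then $\E W\le e^{-\zeta}(1+|I|/K)\le2e^{-\zeta}$. By Markov's inequality, $W\le1/K$ with probability at least $1-2Ke^{-\zeta}$. All terms are positive, so on this single event we have, for every $J\subseteq I$,
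\[
\sum_{\emptyset\ne T\subseteq J\cup\{k\}}\phi_T(U,\xi)\le\frac{|J|}K+W\le\frac{|J|+1}K.
\]
The constraints that do not involve $k$ are unchanged. This proves (iii). Starting from $I=\emptyset$, it also shows that all the sets are nonempty. \qed

\subsection{Proof of Corollary \ref{cor:exact}}

Without contamination, every estimator has risk at least of order $\sqrt{d/(nK)}+\min\{\hmax,\sqrt{d/n}\}$ \cite{DW23}. The two terms are the classical risks of estimating a Gaussian mean from $nK$ observations and a Gaussian mean in a ball of radius $\hmax$ from $n$ observations. Together with Theorem \ref{thm:lower}, this proves both lower bounds.

For the upper bound in \eqref{eq:ob}, apply Theorems \ref{thm:general} and \ref{thm:exp} with $\delta=1/K$. Then $\zeta\asymp\log K$ and $D\asymp d$. On the exceptional event, \eqref{eq:kkt} still gives $\sqrt n\,\|\hth_k-\theta_k^*\|\le11\sqrt D+\|\xi_k\|$. Since $\E\max_{k\in S}\|\xi_k\|^2\le Cd$, that event contributes at most $C\sqrt{d/(nK)}$ to the risk, by the Cauchy--Schwarz inequality.

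The upper bound in \eqref{eq:ad} is that of \cite{DW23}, and it also follows from our proof. Let $\cC_I$ be the product of balls of radius $\sqrt D$, with $\omega(m)=m\sqrt D$. Then \eqref{eq:est} is ARMUL and $\tau\ge\sqrt D$. In this case (E1) implies (E2)--(E4), whatever the contaminated data are. Steps 2--4 are deterministic, so they apply under adaptive contamination. The exceptional event is handled as before. \qed

\subsection{Proof of Theorem \ref{thm:sdp}}

We intersect two families, one for each term of the minimum.

\subsubsection{Pairwise inner products}

Let $\mathcal G_I$ be the set of $U\in\R^{d\times I}$ for which some symmetric matrix $\Gamma\succeq U^\top U$ satisfies $\Gamma_{jj}\le D$ and $\Gamma_{jk}\le2\sqrt{D\zeta}$ for $j\ne k$. These sets are compact, convex and symmetric, and they satisfy conditions (i) and (ii). For $|I|=m$,
\begin{equation}\label{eq:modG}
\Big\|\sum_{k\in I}u_k\Big\|\le(\mathbf 1^\top\Gamma\mathbf 1)^{1/2}\le\sqrt{mD}+\sqrt2\,m(D\zeta)^{1/4}.
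\end{equation}
To add a column $\xi$, border $\Gamma$ with the entries $\ip{u_j}\xi$ and $\|\xi\|^2$. The difference $\Gamma-U^\top U$ is then bordered with zeros, so it stays positive semidefinite. By (F1) and the sub-Gaussian tail bound, the new entries violate their constraints with probability at most $e^{-\zeta}+Ke^{-2\zeta}\le2e^{-\zeta}$.

\subsubsection{An extendable bound on the operator norm}

Let $\nu=d^t$. Let $H_t(x)\in\R^\nu$ be the symmetric Hermite tensor, so that $\ip{H_t(x)}{v^{\otimes t}}=\mathrm{He}_t(\ip xv)$ for unit $v$, where $\mathrm{He}_t$ is the monic Hermite polynomial. Thus $H_1(x)=x$, and $\E\ip{H_t(g)}y^2\le t!\,\|y\|^2$ for all $y$. Put
\[
p=\lceil\log_2\log_2(4\nu)\rceil,\qquad\zeta'=(p+1)\zeta,\qquad\kappa=e\,t!\,(2\zeta')^t,\qquad\Lambda^2=2\cdot9^p\kappa(\nu+K).
\]
Since $9^p(p+1)^t\le C_t16^p$, we have
\begin{equation}\label{eq:Lambda}
\Lambda\le C_t\,\zeta^{t/2}\sqrt{d^t+K}\,\log^2(4d).
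\end{equation}
For a fixed matrix $M$, applying (F2) to each row shows that $\|MH_t(g)\|^2$ has $L^{\zeta'}$ norm at most $(2\zeta')^tt!\,\|M\|_F^2$. By Markov's inequality,
\begin{equation}\label{eq:hyper}
\PP\big(\|MH_t(g)\|^2>\kappa\|M\|_F^2\big)\le e^{-\zeta'}.
\end{equation}

Let $b_i=K^{-2^{i-p}}$ for $0\le i\le p$. Define $\mathcal T_I$ as the set of $Y\in\R^{\nu\times I}$ for which there are $M_1,\dots,M_p\in\R^{I\times I}$ such that, with $M_0=Y^\top/\Lambda$,
\begin{equation}\label{eq:tower}
M_iM_i^\top\preceq b_i\,\Id+M_{i+1}+M_{i+1}^\top\quad(0\le i<p),\qquad(M_pM_p^\top)_{jj}\le b_p\quad(j\in I).
\end{equation}
By Schur complements, these are linear matrix inequalities.

\begin{lemma}\label{lem:tower}
The sets $\mathcal T_I$ are compact, convex, symmetric and preserved by deleting columns. Every $Y\in\mathcal T_I$ has operator norm at most $3\Lambda$. For $k\notin I$, it also satisfies $\PP\big((Y,H_t(g))\notin\mathcal T_{I\cup\{k\}}\big)\le e^{-\zeta}$.
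\end{lemma}

\begin{proof}
Convexity and symmetry are clear. To delete an index, delete that row from every $M_i$ and that column from every $M_i$ with $i\ge1$. Deleting a column can only decrease $M_iM_i^\top$ in the semidefinite order. So the new constraints follow from principal submatrices of \eqref{eq:tower}.

Let $q_i=2^{p+1-i}$. We claim that $\|M_i\|_{S_{q_i}}\le3$ for all $i$. For $i=p$, we have $\|M_p\|_F^2\le Kb_p=1$. By downward induction,
\[
\|M_i\|_{S_{q_i}}^2=\|M_iM_i^\top\|_{S_{q_{i+1}}}\le b_iK^{1/q_{i+1}}+2\|M_{i+1}\|_{S_{q_{i+1}}}\le7.
\]
This proves the claim, the bound on the operator norm, and compactness.

To add a column, put $w_0=H_t(g)/\Lambda$ and $w_{i+1}=M_iw_i$, and define
\[
M_0'=\begin{pmatrix}M_0\\w_0^\top\end{pmatrix},\qquad M_i'=\begin{pmatrix}M_i&0\\w_i^\top&0\end{pmatrix}\quad(1\le i\le p).
\]
For $i<p$, the off-diagonal blocks cancel:
\[
b_i\,\Id+M_{i+1}'+M_{i+1}'^{\top}-M_i'M_i'^{\top}=\begin{pmatrix}b_i\,\Id+M_{i+1}+M_{i+1}^\top-M_iM_i^\top&0\\0&b_i-\|w_i\|^2\end{pmatrix}.
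\]
It therefore suffices that $\|w_i\|^2\le b_i$ for $0\le i\le p$.

Fix $i$, put $x=2^{i-p}$, and define $q$ by $1/q=\frac12-\sum_{j<i}1/q_j=\frac12(1-x+2^{-p})$. H\"older's inequality for Schatten norms and the bound $\nu^{2^{-p}}\le2$ give
\[
\|M_{i-1}\cdots M_0\,\Id_\nu\|_F^2\le9^i\|\Id_\nu\|_{S_q}^2\le2\cdot9^p\,\nu^{1-x}.
\]
For $i=0$ the product is $\Id_\nu$. By \eqref{eq:hyper}, with probability at least $1-e^{-\zeta'}$,
\[
\|w_i\|^2\le\frac{\nu^{1-x}}{\nu+K}\le K^{-x}=b_i.
\]
A union bound completes the proof, since $(p+1)e^{-\zeta'}\le e^{-\zeta}$.
\end{proof}

\subsubsection{From tensors to vectors}

Let $\mathcal M_1=\{(u,u):u\in\R^d\}$. For even $t$, let $\mathcal M_t$ be the set of pairs $(\tilde\E x,\tilde\E H_t(x))$. Here $\tilde\E$ ranges over the linear functionals on polynomials of degree at most $t$ that satisfy $\tilde\E1=1$ and are nonnegative on squares. This is a semidefinite constraint, and point evaluations show that $(x,H_t(x))\in\mathcal M_t$ for all $x$. Define
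\[
\mathcal H_I=\big\{U\in\R^{d\times I}:\ \text{some }Y\in\mathcal T_I\text{ has }(u_k,y_k)\in\mathcal M_t\text{ for all }k\in I\big\}.
\]
These sets are convex and satisfy condition (ii). They are symmetric, by the substitution $x\mapsto-x$ when $t$ is even. By Lemma \ref{lem:tower}, every $U\in\mathcal H_I$ satisfies
\begin{equation}\label{eq:gaussext}
\PP\big((U,g)\notin\mathcal H_{I\cup\{k\}}\big)\le e^{-\zeta}.
\end{equation}

We claim that, for $|I|=m\ge1$ and $U\in\mathcal H_I$,
\begin{equation}\label{eq:modH}
\Big\|\sum_{k\in I}u_k\Big\|\le C_t\,m^{1-1/(2t)}\Lambda^{1/t}.
\end{equation}
Lemma \ref{lem:tower} gives $\|\sum_{k\in I}y_k\|\le3\Lambda\sqrt m$, which settles $t=1$. Let $t$ be even. For all $s\in\R$ and $a>0$, we have $s\le a+a^{1-t}s^t$ and $s^t\le2\mathrm{He}_t(s)+C_t$. Nonnegative univariate polynomials are sums of squares, so we may substitute $s=\ip xv$ for a unit $v$ and apply $\tilde\E$. Summing over $k$ gives
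\[
\sum_{k\in I}\ip{u_k}v\le ma+a^{1-t}\big(6\Lambda\sqrt m+C_tm\big).
\]
The choice $a^t=\Lambda/\sqrt m\ge1$ proves \eqref{eq:modH}. The inequalities $\pm s^j\le1+s^t$ for $j\le t$ show in the same way that all values $\tilde\E\ip xv^j$ are bounded. By polarization all moments of $\tilde\E$ are bounded, so $\mathcal H_I$ is compact.

\subsubsection{From Gaussian to sub-Gaussian noise}

Fix $U\in\mathcal H_I$, and let $Q$ be the set of $x$ for which both $(U,x)$ and $(U,-x)$ lie in $\mathcal H_{I\cup\{k\}}$. This set is compact, convex and symmetric. By \eqref{eq:gaussext}, $\PP(g\notin Q)\le2e^{-\zeta}$.

Let $T$ be the polar of $Q$. Each $v\in T$ satisfies $\PP(|\ip vg|>1)\le2e^{-\zeta}$, so $\|v\|\le C/\sqrt\zeta$. The variable $\sup_{v\in T}\ip vg$ has median at most one. By Gaussian concentration, its mean is at most $C$. Then (F3) gives a universal constant $C_0$ such that $\PP(\xi/C_0\notin Q)\le2e^{-\zeta}$ for every sub-Gaussian $\xi$.

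Finally, set $\cC_I=\mathcal G_I\cap C_0\mathcal H_I$. Adding a sub-Gaussian column to a fixed element of $\cC_I$ fails with probability at most $4e^{-\zeta}\le2Ke^{-\zeta}$. Hence the sets are nonempty and the family is extendable. The minimum of the right side of \eqref{eq:modG} and $C_0$ times the right side of \eqref{eq:modH} is a modulus. Substituting it and \eqref{eq:Lambda} into the definition of $r$ proves the theorem. \qed

\end{document}
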